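# Limits of Convex Relaxations for Segmentation with Inclusion Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The inclusion prior of Kappes, Speth, Reinelt and Schnörr penalizes every $2\times2$ block of pixels in which three or more labels meet. We ask how far a relaxation must be tightened before it notices that labels prescribed on the image border force such a junction. The border spells a word in a free group, and every nontrivial word forces a junction. We prove that, at all sufficiently high resolutions, the required level of the Sherali–Adams hierarchy, counted in blocks, is *exactly* the depth of this word in the lower central series. In the same regime, semidefinite constraints save at most a constant factor. With three labels, nonnegative couplings, a hard prior and only border data, the first level is exact. With four labels, there are rectangular images with $N$ pixels on which $\Omega(N^{1/12})$ semidefinite levels miss a forced junction. As the junction penalty grows, every fixed level therefore has unbounded integrality ratio.

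## 1 Introduction

### 1.1 Overview, Motivation

Kappes et al. [1] extend the multiway cut relaxation to higher-order functions that are invariant to label permutations. Their supervised example is an *inclusion prior*, which favours nested segments without prescribing the order of nesting. They leave open whether the ratio $\frac32-\frac1k$ for multiway cut [2] carries over to higher order [1, Sec. 5.3.1]. In their experiments with this prior, the linear relaxations round badly, even after cycle constraints are added [1, Tab. 10].

The usual remedy is to enforce consistency on larger sets of variables. We determine what this achieves for inpainting, where labels are given on the border of the image and there is no other data term. The obstruction is then topological and is easy to check directly. Nevertheless, each level of relaxation sees only a specific part of it, namely a nilpotent quotient of the fundamental group of the complete graph on the labels.

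### 1.2 Related Work

Among **relaxations**, we consider the hierarchies of Sherali and Adams [3] and of Lasserre [4]. Cluster pursuit [5] adds constraints of the first kind. The closest lower bounds are those of Thapper and Živný [6] and of Atserias and Ochremiak [7]. They show that constraint languages without bounded width need linearly many Lasserre levels. These are worst-case results in which constraints may be placed on arbitrary tuples of variables. In our setting the factors are the same everywhere on a grid and only the border can be chosen. We determine the level for every nontrivial border word. Our semidefinite bound uses Grigoriev's functional for parity constraints [8].

On the **topological** side, homotopy classes are known to obstruct extensions in Sperner-type lemmas [9]. The classical Sperner lemma belongs to a class of principles with low-degree algebraic proofs [10]. Lifting grid labelings to a covering tree is also a standard device, cf. [11].

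From **group theory** we use the Magnus expansion [12]. Chen's iterated integrals and a theorem of Beilinson [13] relate $r$-fold products of a space to nilpotent quotients of its fundamental group. They are analogous to the linear part of our result, but involve no nonnegativity constraints. Using commutators as conjunctions is an idea from Barrington's theorem [14] and from picture-hanging puzzles [15].

### 1.3 Contribution

1. For every nontrivial border word, we determine the exact linear level that detects a junction at all sufficiently high resolutions (Thm. 4.1).
2. We show that semidefinite constraints lower this level by at most a constant factor. We also construct four-label instances that need polynomially many levels (Thm. 5.1).
3. We deduce that, for four or more labels, no fixed level has an integrality ratio independent of the junction penalty. This covers all linear relaxations of [1] (Cor. 6.1). For three labels and a hard prior, the first level solves the inpainting problem (Prop. 6.2).

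### 1.4 Organization

Sec. 2 defines the model and its relaxations, and Sec. 3 collects facts about labelings without junctions. Linear relaxations are treated in Sec. 4 and semidefinite ones in Sec. 5. Sec. 6 returns to multicuts, and Sec. 7 concludes. Two technical lemmas are proved in the appendix.

## 2 Problem Formulation

### 2.1 Basic Definitions

Let $V=\{0,\dots,m\}\times\{0,\dots,n\}$ be a grid of width $m\ge1$ and height $n\ge1$, with 4-neighbour edges $E$ and border $\partial V$. Distances between pixels are measured in the $\ell_\infty$ norm. A *cell* is a $2\times2$ block of pixels.

Let $L=\{0,\dots,k-1\}$ with $k\ge3$. A cell is a *junction* of a labeling $x\in L^V$ if it carries at least three labels. Given $b\in L^{\partial V}$, we consider

$$\min_{x:\ x|_{\partial V}=b}\ \sum_{uv\in E}\beta_{uv}\,\mathbb I(x_u\ne x_v)+\lambda\cdot\#\{\text{junctions of }x\},\tag{P}$$

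where $\beta\ge0$ and $\lambda\in[0,\infty]$. This is the model of [1, Sec. 6.3.2] with the data term replaced by a clamped border. For $\lambda=0$ it is a multiway cut problem. We name the labels so that the top left pixel has label $0$.

Replacing each pixel by a $t\times t$ block gives the *refinement* $b^{(t)}$ of $b$.

### 2.2 Relaxations

A feasible point of $\mathrm{SA}_r$, $r\ge1$, consists of a probability distribution $\mu_U$ on $L^U$ for each set $U\subseteq V$ that is covered by at most $r$ cells. The cells may lie anywhere. The distributions must agree under marginalization and give each border pixel its prescribed label with probability one. The objective is the expected energy. Up to a factor of four in the level, this is the Sherali–Adams hierarchy.

A feasible point defines a linear functional $\Lambda$ on sums of functions of at most $r$ cells each, by taking expectations term by term. To see that it is well defined, expand in the basis of monomials $\prod_{v\in U}\mathbb I(x_v=l_v)$ with all $l_v\neq0$. The semidefinite relaxation $\mathrm{SOS}_r$ also requires $\Lambda(p^2)\ge0$ whenever $p$ is a sum of functions of at most $\lfloor r/2\rfloor$ cells each.

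**Definition 2.1.** *A feasible point is junction-free if each cell is a junction with probability zero. A relaxation detects $b$ if it has no junction-free feasible point.*

### 2.3 Border Words

Let $F$ be the free group with generators $g_{ll'}$, $0<l<l'<k$. Put $g_{l'l}=g_{ll'}^{-1}$ and $g_{ll}=g_{0l}=g_{l0}=1$. The *class* of a label sequence $(l_0,\dots,l_p)$ is
$$g_{l_0l_1}g_{l_1l_2}\cdots g_{l_{p-1}l_p}.$$
The *border word* $w(b)$ is the class of $b$, read once around clockwise from the top left pixel. Refinement does not change it.

Write $[g,h]=ghg^{-1}h^{-1}$. The lower central series is given by $\gamma_1=F$ and $\gamma_{c+1}=[\gamma_c,F]$. The *depth* of $w\ne1$ is the largest $c$ with $w\in\gamma_c$. It is finite, and for $k\ge4$ every depth occurs [12, Ch. 5].

For example, the sequence $0120$ has class $g_{12}$, of depth one. This is the situation of Sperner's lemma. The sequence $0120130210310$ has class $[g_{12},g_{13}]$, of depth two.

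## 3 Junction-free Labelings

### 3.1 Lifts and Strips

Let $\mathbb T$ be the graph on $F\times L$ in which $(g,l)$ is adjacent to $(gg_{ll'},l')$ for all $l'\ne l$. It is the universal cover of the complete graph on $L$, and hence a tree. We put $o=(1,0)$. The group $F$ acts on $\mathbb T$ by left multiplication, preserving labels and distances. A *lift* of a labeling $x$ is a 1-Lipschitz map to $\mathbb T$ whose second component is $x$.

A *strip* is a labeling of a rectangle whose top and bottom rows are $0$. A *column* is a label sequence that begins and ends with $0$, read downwards. Every element of $F$ is the class of some column. We stack columns and strips by identifying zero rows, which multiplies their classes.

**Lemma 3.1.**

**(a)** *A labeling of a rectangle is junction-free if and only if it has a lift.*

**(b)** *Every 1-Lipschitz map from a nonempty subset of a rectangle to $\mathbb T$ extends to a 1-Lipschitz map on the rectangle.*

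**(c)** *Two columns of height $H$ and equal class are the two ends of a junction-free strip of any width $W\ge H$.*

*Proof.* (a) A closed sequence on two labels has class $1$. In a junction-free labeling, the class of a grid path therefore depends only on its endpoints. Map $v$ to $(g,x_v)$, where $g$ is the class of a path from the top left pixel to $v$. Pixels of one cell receive equal or adjacent vertices, so this is a lift. Conversely, a set of diameter at most one in a tree has at most two vertices.

(b) Add one pixel $v$ at a time. For each pixel $u$ already mapped, take the ball of radius $\operatorname{dist}(u,v)$ around its image. These balls are pairwise intersecting subtrees. By the Helly property of trees they have a common vertex, to which we map $v$.

(c) Let $g$ be the class. Lift both columns to walks from $o$ to $go$, and map the top row to $o$ and the bottom row to $go$. Pixels in rows $i$ and $j$ of opposite columns have images at distance at most $\min(i+j,2H-i-j)\le W$. For all other pairs, the distance of the images is at most the difference of the rows. Now apply (b) and (a). □

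Thus $b$ has a junction-free extension if and only if $w(b)=1$ and the lifted border walk is 1-Lipschitz. This can be tested in polynomial time. In particular, $w(b)\ne1$ forces a junction.

### 3.2 Reduction to Strips

A *strip border for $w$* has zero top and bottom rows, a left column of class $1$ and a right column of class $w$. Its border word is $w$.

**Lemma 3.2.** *Suppose $\mathrm{SA}_r$ does not detect some strip border for $w(b)$. Then, for all sufficiently large $t$, it does not detect $b^{(t)}$. The same holds for $\mathrm{SOS}_r$.*

*Proof.* Let $D$ exceed the total number of label changes along $b$ and along the right column of the strip. Use Lemma 3.1(c) to extend the strip on the left until its left column is zero. Then add $D$ zero rows at the top and at the bottom, and $D$ zero columns on the left. Place this rectangle in the top left corner of the refined grid.

The remaining cells form an L-shaped region. Its border is a hexagon of class $w(b)w(b)^{-1}=1$, so it lifts to a closed walk in $\mathbb T$ of diameter less than $D$. For large $t$, nonadjacent sides of the hexagon have distance at least $D$, and on both sides at each corner the labels are constant up to distance $D$. Two pixels of the hexagon at distance less than $D$ thus lie on a common side or have the same image. Hence the lifted walk is 1-Lipschitz, and Lemma 3.1 fills the region without junctions.

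Extend the given feasible point by all these fixed labels. Each cell of the large grid meets the original strip in a subset of one of its cells. Therefore all constraints, including the semidefinite ones, are preserved. □

## 4 Linear Relaxations

**Theorem 4.1 (Level Theorem).** *Let $b$ be a border labeling and $r\ge1$.*

**(a)** *If $w(b)\notin\gamma_{r+1}$, then $\mathrm{SA}_r$ detects $b^{(t)}$ for every $t\ge1$.*

**(b)** *If $w(b)\in\gamma_{r+1}$, then for all sufficiently large $t$, $\mathrm{SA}_r$ does not detect $b^{(t)}$.*

*For $w(b)\neq1$ and large $t$, the least level that detects $b^{(t)}$ is therefore the depth of $w(b)$.*

We prove (a) in Sec. 4.1. For (b), we first allow negative weights (Sec. 4.2) and then remove them (Sec. 4.3).

### 4.1 Detecting a Junction

Consider the real polynomials in noncommuting variables $X_{ll'}$, $0<l<l'<k$, modulo all monomials of degree greater than $r$. Let $\mathfrak m$ be the ideal of elements without constant term, so that $\mathfrak m^{r+1}=0$. By Magnus' theorem [12, Ch. 5], the homomorphism on $F$ given by $\theta(g_{ll'})=1+X_{ll'}$ has kernel $\gamma_{r+1}$.

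*Proof of Thm. 4.1(a).* Let $\Lambda$ come from a junction-free feasible point. For a directed grid path $P$, form the ordered product
$$\Theta_P(x)=\prod_{uv\in P}(1+D_{uv}),\qquad D_{uv}=\theta(g_{x_ux_v})-1\in\mathfrak m .$$
Each nonzero term of its expansion involves at most $r$ edges. We may thus apply $\Lambda$ to it coefficientwise.

Let $P$ and $P'$ be monotone paths from the top left to the bottom right pixel that differ only in how they pass one cell $C$. Then
$$\Theta_P-\Theta_{P'}=\Theta_{P_1}\,Z\,\Theta_{P_2},$$
where $P_1$ and $P_2$ are the common parts. The factor $Z\in\mathfrak m$ depends only on $x_C$ and vanishes unless $C$ is a junction. Each nonzero term of the expansion involves $Z$ and at most $r-1$ further edges, so its expectation is zero. Hence $\Lambda(\Theta_P)=\Lambda(\Theta_{P'})$.

Such changes turn the path along the top and right sides into the path along the left and bottom sides. On these two paths the labels are fixed. It follows that $\theta(w(b))=1$, that is, $w(b)\in\gamma_{r+1}$. □

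### 4.2 Signed Solutions

A *signed strip* is a real linear combination of strips with the same border, with coefficients summing to one. Its marginals are defined by summation. It is *$r$-clean* if, for any at most $r$ cells, its marginal on their union vanishes on every pattern in which one of these cells is a junction. Every signed strip is $0$-clean.

We glue signed strips along their fixed borders by taking products of coefficients. Marginals then factorize over the pieces, so gluing preserves $r$-cleanness.

Write $g\sim_r g'$ if some $r$-clean signed strip has left class $g$ and right class $g'$. We can equalize heights by adding zero rows, and widths by repeating an end column. Constant columns and mirror images show that $\sim_r$ is reflexive and symmetric. Concatenation, with a connecting piece from Lemma 3.1(c), shows that it is transitive. Stacking shows that it respects products. Hence
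$$K_r=\{g\in F: g\sim_r1\}$$
is a normal subgroup, and $K_0=F$.

**Lemma 4.2.** *$\gamma_{r+1}\subseteq K_r$ for all $r\ge0$.*

*Proof.* By induction, it suffices to show $ua\sim_r au$ for $u\in K_{r-1}$ and $a\in F$.

Take an $(r-1)$-clean signed strip $S$ from a column $U$ of class $u$ to the zero column, and let $\bar S$ be its mirror image. After padding, there is a column $A$ of class $a$ and of the same height. We stack three lanes of this height and write columns as triples. Define four pieces of equal width:

$$\begin{aligned}
X&:\ (0,U,A)\xrightarrow{\ S\ }(0,0,A)\longrightarrow(A,0,0)\xrightarrow{\ \bar S\ }(A,U,0),\\
X'&:\ (A,U,0)\xrightarrow{\ S\ }(A,0,0)\longrightarrow(A,0,0)\xrightarrow{\ \bar S\ }(A,U,0),\\
Y&:\ \text{the column }(0,U,A)\text{ repeated},\\
Y'&:\ \text{the column }(A,U,0)\text{ repeated}.
\end{aligned}$$

A marked arrow places $S$ or $\bar S$ in the middle lane and repeats the columns in the other lanes. The unmarked arrows are junction-free strips of equal width from Lemma 3.1(c). With juxtaposition denoting concatenation, set
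$$\sigma=XY'+YX-XX'.$$
This is a signed strip from $(0,U,A)$ to $(A,U,0)$.

Copies of $S$ or $\bar S$ occur in four rectangles. In each of them, two terms of opposite sign carry the same signed strip, and the third term is fixed and junction-free. Outside these rectangles all three terms are fixed and junction-free.

Take at most $r$ cells and a pattern in which one of them is a junction. Its weight is zero unless that cell lies in one of the four rectangles, say $B$. In that case only the two opposite terms can contribute. If all chosen cells lie in $B$, their contributions cancel. Otherwise at most $r-1$ cells lie in $B$, and both contributions vanish because $S$ is $(r-1)$-clean. □

### 4.3 Removing Negative Weights

We place the signed strip at a random position in a long image and surround it with random junction-free labelings. These must be able to imitate whatever $r$ cells can see of it. The next lemma, proved in the appendix, ensures this. The *$\rho$-box* of a cell consists of all pixels of the rectangle within distance $\rho$ of it.

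**Lemma 4.3.** *For all $r\ge1$ and $q\geq0$ there is an integer $\rho$ with the following property. Take at most $r$ cells in a rectangle of height greater than $\rho$. Let $y$ label the union of their $\rho$-boxes, with no junction in any box and with label $0$ on the top and bottom rows. Then, for every $g\in F$ with $\operatorname{dist}_{\mathbb T}(o,go)\le q$, some junction-free strip on the rectangle has columns of class $g$ and agrees with $y$ on the given cells.*

*Proof of Thm. 4.1(b).* Let $w=w(b)$, and take $\rho$ from Lemma 4.3 for $q=\operatorname{dist}_{\mathbb T}(o,wo)$. By Lemma 4.2 there is an $r$-clean signed strip from class $1$ to class $w$. Pad it until its width is at least its height, and refine it by the factor $2\rho+2$.

The result $\sigma$ has width $W$ and height $H$ with $W\ge H>\rho$. A subrectangle with at most $2\rho+2$ pixels per side takes all its labels from a single original cell. Hence:

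$(*)$ On the union of at most $r$ such subrectangles, every pattern of nonzero $\sigma$-weight is junction-free on each of them.

**Construction.** Place $M$ *chambers* of width $W$ and height $H$ side by side. Chamber $i$ lies between two columns, called *walls* $i-1$ and $i$. Fix walls $0$ and $M$ to be the left and right columns of $\sigma$. For $r+2\le j\le M-r-1$, define a signed strip $\sigma_j$ as follows.

1. Put $\sigma$ in chamber $j$. This fixes walls $j-1$ and $j$.
2. Choose the remaining walls independently and uniformly, among columns of class $1$ to the left of chamber $j$ and among columns of class $w$ to its right.
3. Fill every other chamber independently with a uniformly random junction-free strip between its walls. One exists by Lemma 3.1(c).

Let $\bar\sigma$ be the average of the $\sigma_j$. Its marginals are consistent and have total weight one. We show that, for large $M$, its marginals on $r$ cells are nonnegative and junction-free.

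**Far positions.** Fix at most $r$ cells and a pattern $z$ on their union, and write $\sigma_j(z)$ for the marginal weight. A chamber is *touched* if it contains one of the cells. An index $j$ is *far* if none of the chambers $j-1,j,j+1$ is touched. At most $3r$ indices are not far, so at least $M-5r-2$ are far.

We claim that
$$\sigma_i(z)\ne0\text{ for some }i\quad\Longrightarrow\quad\sigma_j(z)\ge\varepsilon:=k^{-r(W+1)(H+1)}\ \text{ for all far }j.\tag{1}$$

Suppose $\sigma_i(z)\ne0$. Then $z$ extends to a pattern $y$ of nonzero $\sigma_i$-weight on the union of the $\rho$-boxes. This pattern has no junction in any box. Outside chamber $i$ this holds by construction, and inside it holds by $(*)$. In particular, $\bar\sigma$ gives weight zero to junctions.

Let $j$ be far, and split the touched chambers into maximal runs of consecutive chambers. Under $\sigma_j$ the runs carry independent probability distributions. Each run has a required class, either $1$ or $w$. On a run of $p$ chambers, every junction-free strip of that class has probability at least $k^{-p(W+1)(H+1)}$, provided it respects wall $0$ or $M$ if the run contains it. It therefore suffices to find, for each run, one such strip that agrees with $z$.

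**Case 1: the run contains chamber $1$ or $M$.** It has at most $r$ chambers, so its distribution is the same under $\sigma_i$ and $\sigma_j$. Since $\sigma_i(z)\ne0$, a suitable strip exists.

**Case 2: the run contains neither.** Apply Lemma 4.3 to the restriction of $y$ to the run, with $g=1$ or $g=w$.

This proves (1).

**Nonnegativity.** Let $\|\sigma\|$ be the sum of the absolute values of the coefficients of $\sigma$. Then $|\sigma_j(z)|\le\|\sigma\|$ for all $j$. By (1), either all $\sigma_j(z)$ vanish or
$$\sum_j\sigma_j(z)\ \ge\ (M-5r-2)\,\varepsilon-3r\|\sigma\| .$$
Neither $\varepsilon$ nor $\|\sigma\|$ depends on $M$, on the cells or on $z$. For large $M$, the marginals of $\bar\sigma$ thus form a junction-free feasible point of $\mathrm{SA}_r$ for a strip border for $w$. Lemma 3.2 completes the proof. □

## 5 Semidefinite Relaxations

The preceding proof needs very large images and does not address semidefinite constraints. A second construction handles both points, at the price of a constant factor in the level.

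**Theorem 5.1.** *There is an absolute constant $\kappa>0$ such that the following hold.*

**(a)** *If $w(b)\in\gamma_d$ and $1\le r\le\kappa d$, then for all sufficiently large $t$, $\mathrm{SOS}_r$ does not detect $b^{(t)}$.*

**(b)** *For $k=4$ there are rectangular grids with arbitrarily large numbers $N$ of pixels, and border labelings $b$ with $w(b)\ne1$, such that $\mathrm{SOS}_r$ does not detect $b$ for $1\le r\le\kappa N^{1/12}$.*

### 5.1 Words that Compute Parity

Fix a rooted binary tree with leaves $1,\dots,d$, and for each leaf $i$ a column $A_i$ of class $u_i$. For a node $T$ with children $A$ and $B$, put $u_T=[u_A,u_B]$. We define words in formal letters $z_{i,0},z_{i,1}$, with upper indices taken modulo two:
$$P_i^c=z_{i,c},\qquad P_T^c=[P_A^0,P_B^c]\,[P_A^1,P_B^{c+1}].$$
We omit the subscript at the root.

For a word $Q$ and $s\in\{0,1\}^d$, define a column $\operatorname{col}_s(Q)$ as follows. Replace each letter $z_{i,c}$ by $A_i$ if $s_i=c$, and by a zero column of the same height otherwise. Use the reversed column for an inverse letter. Stack these columns and pad with zeros to a common height $H$.

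By induction on the tree,
$$\operatorname{col}_s(P^c)\text{ has class }\begin{cases}u,&\text{if }\sum_i s_i\equiv c\pmod 2,\\1,&\text{otherwise.}\end{cases}\tag{2}$$

Two words *differ by a step* if, for some $i$, they become freely equal when $z_{i,0}$ is deleted, and also when $z_{i,1}$ is deleted. This relation depends only on the group elements that the words represent. It is preserved under inversion and under multiplication by common factors.

**Lemma 5.2.** *If $Q$ and $Q'$ differ by a step, there are junction-free strips of width $H$ from $\operatorname{col}_s(Q)$ to $\operatorname{col}_s(Q')$, one for each $s$, in which every pixel depends on at most three bits of $s$.*

*Proof.* Use the enlarged label set $\{0\}\cup\{(j,c,l):l\ne0\}$. Represent $z_{j,c}$ by $A_j$ with each nonzero label $l$ replaced by $(j,c,l)$. This turns $Q$ and $Q'$ into columns that do not depend on $s$.

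Let $i$ be the index of the step. For each of the two values of $s_i$, replace the labels $(i,1-s_i,l)$ by $0$. The two columns now have equal class, and Lemma 3.1(c) for the enlarged label set joins them.

Finally, map $(j,c,l)$ to $l$ if $s_j=c$, and to $0$ otherwise. A map of labels creates no junctions. Each pixel depends on $s_i$ and, for each value of $s_i$, on at most one more bit. □

Let $\tau_i$ interchange $z_{i,0}$ and $z_{i,1}$. It preserves steps, and $\operatorname{col}_s(\tau_iQ)=\operatorname{col}_{s+\mathbf 1_i}(Q)$, where $\mathbf 1_i$ is the $i$-th unit vector and addition is modulo two. The next lemma is proved in the appendix.

**Lemma 5.3.** *For all $i$ and $c$, a sequence of steps leads from $\tau_iP^c$ to $P^{c+1}$. For the complete binary tree with $d\geq 2$ leaves, at most $d^4$ steps suffice, through words of length $O(d^3\log d)$.*

Applying the lemma twice connects $P^1$ to $\tau_i\tau_jP^1$. We can thus flip any two bits without creating a junction. By (2), flipping a single bit changes the class when $u\ne1$.

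### 5.2 Construction of a Feasible Point

There are constants $\Delta$ and $\eta>0$ such that, for every $d\ge2$, some graph $\Gamma$ on $\{1,\dots,d\}$ has maximum degree at most $\Delta$ and satisfies $|\delta(A)|\ge\eta|A|$ whenever $|A|\le d/2$ [16]. Here $\delta(A)$ is the set of edges leaving $A$.

Give each edge of $\Gamma$ a bit $\xi_e$, and put $\chi_S=(-1)^{\sum_{e\in S}\xi_e}$. The following lemma is due to Grigoriev [8]. We include its short proof.

**Lemma 5.4.** *Let $\Delta\le D<\eta d/4$. There is a linear functional $\Lambda_0$ on the functions of $\xi$ of degree at most $D$ such that $\Lambda_0(1)=1$, $\Lambda_0(\chi_{\delta(\{i\})})=(-1)^{\mathbb I(i=1)}$ for all $i$, and $\Lambda_0(p^2)\ge0$ whenever $\deg p\le D/2$.*

*Proof.* For $|S|\le D$, put $\Lambda_0(\chi_S)=(-1)^{\mathbb I(1\in A)}$ if $S=\delta(A)$ with $|A|\le d/2$. Put $\Lambda_0(\chi_S)=0$ if $S$ is not a cut. By expansion, such a set $A$ has size less than $d/4$ and is unique.

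Call two sets of at most $D/2$ edges equivalent if their symmetric difference is a cut. The matrix $\Lambda_0(\chi_S\chi_{S'})$ is block diagonal with respect to this equivalence. In a block with representative $S_0$, write $S\triangle S_0=\delta(A_S)$ with $|A_S|<d/4$. Then $S\triangle S'=\delta(A_S\triangle A_{S'})$ and $|A_S\triangle A_{S'}|<d/2$. The entry is therefore $(-1)^{\mathbb I(1\in A_S)}(-1)^{\mathbb I(1\in A_{S'})}$, and each block is positive semidefinite. □

*Proof of Thm. 5.1.* For every $\xi$ we build a junction-free strip $x(\xi)$, whose size does not depend on $\xi$. Choose $H$ large enough for all words that occur.

Start with $s=0$ and the column $\operatorname{col}_0(P^1)$. Process the edges $e=ij$ of $\Gamma$ in a fixed order.

- If $\xi_e=1$, append the strips of Lemma 5.2 along the steps from $P^1$ to $\tau_i\tau_jP^1$, and then flip $s_i$ and $s_j$.
- If $\xi_e=0$, repeat the current column for the same width.

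After each edge, the current column is $\operatorname{col}_s(P^1)$. At any time, each bit of $s$ is a sum of at most $\Delta$ bits of $\xi$. A pixel depends on one bit $\xi_e$ and on at most four bits of $s$, hence on at most $4\Delta+1$ bits of $\xi$.

Set $D=8r(4\Delta+1)$. If $r\le\kappa_0 d$, for a suitable absolute constant $\kappa_0>0$, then $D<\eta d/4$. Define
$$\mu_U(z)=\Lambda_0\big(\mathbb I(x(\xi)|_U=z)\big).$$
Any $r$ cells depend on at most $D/2$ bits. Since an indicator equals its square, Lemma 5.4 gives $\mu_U\ge0$. It also gives the semidefinite constraints. Consistency follows from linearity, and junctions have weight zero because no $x(\xi)$ has one.

The left column is fixed and has class $1$. A pixel of the right column depends on at most one final bit $s_i=\sum_{e\ni i}\xi_e$. By Lemma 5.4, this bit equals $\mathbb I(i=1)$ with probability one. So the right column is clamped to $\operatorname{col}_{\mathbf 1_1}(P^1)$, which has class $u$ by (2). Thus $\mathrm{SOS}_r$ does not detect this strip border for $u$.

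**(a)** Every element of $\gamma_d$ is a product of commutators of weight $d$ and their inverses [12, Ch. 5]. As $[g,h]^{-1}=[h,g]$, each factor is of the form $u$ for some tree with $d$ leaves. Build the strips for all factors from the same $\xi$, pad them to equal width by repeating the last column, and stack them. The argument above applies unchanged, and Lemma 3.2 gives (a).

**(b)** Start with $(a_0,a_0')=(g_{12},g_{13})$ and put
$$(a_{h+1},a'_{h+1})=\big([a_h,a'_h],\,[a_h^{-1},a'_h]\big).$$
Suppose $a_h,a'_h$ freely generate a subgroup. The two products of $a_{h+1}$ and $a'_{h+1}$ are then distinct reduced words in $a_h,a_h'$. Two noncommuting elements of a free group freely generate a subgroup, so by induction $a_h\ne1$ for all $h$.

The element $a_h$ is of the form $u$ for a complete tree with $d=2^h$ leaves and columns $A_i=(0,l,l',0)$. By Lemma 5.3 we may take $H=O(d^3\log d)$. The graph $\Gamma$ has $O(d)$ edges, so the width is $O(d^5H)$. Hence $N=O(d^{11}\log^2d)=O(d^{12})$, which gives (b) for sufficiently small $\kappa\le\kappa_0$. □

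## 6 Consequences for Multicut Relaxations

### 6.1 Four or More Labels

**Corollary 6.1.** *Let $k\ge4$. For every $r$ there is an instance of (P) with $\beta\equiv1$ on which the integrality ratios of $\mathrm{SA}_r$ and $\mathrm{SOS}_r$ tend to infinity with $\lambda$. The same holds for the linear relaxation of [1] with all its reduction, cycle, terminal, multi-terminal and odd-wheel constraints.*

*Proof.* Choose a border word of sufficiently large depth and apply Thm. 5.1(a). Every labeling costs at least $\lambda$, whereas the junction-free feasible point costs at most $|E|$.

For the last claim, take $r\ge4$. Set each edge variable of [1] to the probability that the edge is cut, and each auxiliary variable to the probability of its partition of a cell. Reduction, terminal and multi-terminal constraints involve a single cell, so they hold.

The pixel pairs in a cycle or wheel inequality form a graph of treewidth at most three. The distributions on the bags of a tree decomposition are consistent, so they extend to a joint distribution [17]. The inequality holds for every labeling, and hence in expectation. □

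### 6.2 Three Labels

For three labels the group $F$ is cyclic, and standard threshold rounding applies.

**Proposition 6.2.** *For $k=3$, $\beta\ge0$ and $\lambda=\infty$, the value of $\mathrm{SA}_1$ equals the value of (P).*

*Proof.* Take a junction-free feasible point. If there is none, both values are infinite.

For pixels $u,v$ in a common cell, let $f_{uv}$ be the expectation of the representative of $x_v-x_u$ modulo $3$ in $\{-1,0,1\}$. On a cell with at most two labels, these representatives add along paths. Hence there is $h:V\to\mathbb R$ with $h_v-h_u=f_{uv}$ and $h=0$ at the top left pixel. On the border, $h_v$ is an integer congruent to $b_v$ modulo $3$.

Draw $\vartheta$ uniformly from $[0,1)$, and put $\hat x_v=\lfloor h_v+\vartheta\rfloor\bmod3$. This labeling extends $b$. It is junction-free, because $h$ varies by at most one on each cell. An edge $uv$ is cut with probability $|f_{uv}|\le\mu_{\{u,v\}}(x_u\ne x_v)$. The expected energy is therefore at most the relaxed value. □

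## 7 Conclusion

For inpainting with the inclusion prior at high resolution, consistency on $r$ cells detects exactly the border words that are nontrivial in $F/\gamma_{r+1}$. With four labels, no fixed linear or semidefinite level gives a rounding guarantee independent of the junction penalty, although free reduction of the border word exposes the junction in linear time.

These are worst-case statements for large $\lambda$. They do not concern the integer programming variants of [1]. We have not optimized the exponent $1/12$, and we leave open whether the semidefinite level equals the depth exactly.

## Appendix

*Proof of Lemma 4.3.* Put $s_0=1$ and
$$\ell_i=(r+1)(s_i+1),\qquad s_{i+1}=2\ell_i+2+q.$$
We may assume that $q$ is an integer. Let $p=(r+2)^2$ and $\rho=s_{p+1}$.

**Choice of scale.** Consider the distances between two given cells, and between a given cell and the top or bottom row. There are at most $p$ of them. Hence, for some $0\le i\le p$, none lies in $(s_i,s_{i+1}]$.

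Link cells at distance at most $s_i$, and call the components *groups*. Each group has diameter at most $r(s_i+1)$. Call a group *upper* or *lower* if it is within distance $s_i$ of the top or bottom row, respectively. No group is both, since the height exceeds $\rho$.

**Lifting the groups.** Give each group an anchor pixel. For an upper or lower group, take a nearest pixel of the corresponding row. Otherwise take any pixel of the group. The group lies within distance $\ell_i$ of its anchor, and both lie in the $\rho$-box of any one of its cells.

Lift $y$ on that box by Lemma 3.1(a). Translate the lift by an element of $F$ so that the anchor is mapped to $o$ for an upper group, to $go$ for a lower group, and to within distance one of $o$ otherwise. Keep the lift only on the group itself. Map the whole top row to $o$ and the whole bottom row to $go$.

**Lipschitz property.** All images lie within distance $\ell_i+1$ of $o$ or of $go$. Any two therefore have distance at most $s_{i+1}$, and we need only check pixels at distance at most $s_{i+1}$. By the choice of $i$, such a pair lies in one group, or in one of the two rows, or consists of a pixel of an upper (lower) group and a pixel of the top (bottom) row.

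The first two cases are immediate. For an upper group, the lift of the box equals $o$ along its part of the top row. A pixel of the group in row $j$ is thus mapped to within distance $j$ of $o$, as required. For $j=0$ this also shows that the two definitions agree. Lower groups are symmetric.

Extend the map by Lemma 3.1(b) and take its labels. The result is a junction-free strip. Its columns lift to walks from $o$ to $go$, so they have class $g$. □

*Proof of Lemma 5.3.* Call a conjugate of $(P_T^c)^{\pm1}$ a *$(T,c)$-word*.

**Exchanges.** We first show that a $(T,0)$-word $X$ and an adjacent $(T,1)$-word $Y$ can be exchanged by steps. If $T$ is a leaf $i$, deleting either letter $z_{i,c}$ makes $X$ or $Y$ trivial. So $XY$ and $YX$ differ by one step.

Let $T$ have children $A$ and $B$. Write $X=X_1X_2$ and $Y=Y_1Y_2$, where each factor is a conjugate of some $[P_A^\alpha,P_B^{\alpha'}]^{\pm1}$. The sum $\alpha+\alpha'$ is even for the $X_p$ and odd for the $Y_q$. It suffices to perform four exchanges of an $X_p$ with a $Y_q$.

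The index pairs of $X_p$ and $Y_q$ differ at exactly one child $T'\in\{A,B\}$. By the identities
$$[G,G']=G\cdot(G'G^{-1}G'^{-1})=(GG'G^{-1})\cdot G'^{-1},\tag{3}$$
one of the two is a product of two $(T',0)$-words, and the other is a product of two $(T',1)$-words. Four exchanges at $T'$ therefore exchange them. In total, an exchange at a node of height $j$ takes at most $16^j$ steps.

**Flips.** We show by induction that steps lead from $\tau_iP_T^c$ to $P_T^{c+1}$ whenever $i$ is a leaf of the subtree $T$. At the leaf itself the words are equal.

Otherwise, apply the induction hypothesis to the four subwords that belong to the child containing $i$. If that child is $B$, we obtain $P_T^{c+1}$. If it is $A$, we obtain
$$[P_A^1,P_B^c]\,[P_A^0,P_B^{c+1}].$$
By (3), four exchanges at $A$ turn this into $P_T^{c+1}$. The number of steps at height $j$ thus satisfies $f(0)=0$ and $f(j)\le4f(j-1)+4\cdot16^{j-1}$, so $f(j)\le16^j$. For the complete tree of height $h$ this is at most $d^4$.

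**Lengths.** In the complete tree, $P_T^c$ has length $8^j$ at height $j$. Passing from height $j$ to height $j-1$ through (3) lengthens a conjugator by at most $8^{j-1}$. All conjugators therefore have length less than $8^h=d^3$, and every conjugate that occurs has length at most $3d^3$.

During an exchange, each of the at most $h$ levels of the recursion keeps at most four conjugates waiting. The part of the word outside the exchange has length at most $d^3$. All words thus have length $O(hd^3)$. □
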